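# Krein parameters and semidefinite programming bounds for maximum k-section

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask when the eigenvalue bound for the maximum $k$-section of a primitive strongly regular graph can be improved, where $k\ge3$. We derive a closed-form bound that is smaller than the eigenvalue bound exactly when $k>q+2$, where $q$ is the Krein parameter of the least eigenvalue. This threshold is sharp for every prime power $k$. For the maximum 4-section of the Higman–Sims graph the formula gives 1058, whereas the vertex-fixing semidefinite program of De Klerk, Pasechnik, Sotirov and Dobre gives 1098. We also show that their program is strictly better than the eigenvalue bound if $q=0$, and equal to it if an explicit function of the eigenvalues is at least $2k^2$. The order $k^2$ is best possible.

**Keywords** Maximum section · Semidefinite programming · Strongly regular graph · Krein parameter · Chromatic number

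**Mathematics Subject Classification** 90C22 · 05E30 · 05C50

## 1 Introduction

The maximum $k$-section problem asks for a partition of the $n=km$ vertices of a graph into $k$ classes of size $m$, with as many edges between different classes as possible. For a $\kappa$-regular graph with least eigenvalue $s$, the optimum OPT is at most the *eigenvalue bound*

$$\mathrm{EIG}=\tfrac m2(k-1)(\kappa-s).$$

On strongly regular graphs this bound is hard to improve. De Klerk, Pasechnik, Sotirov and Dobre [9] evaluated the semidefinite programming (SDP) bound of Karisch and Rendl [11] on these graphs. It is the smaller of EIG and the number of edges [8, Theorem 2]. Van Dam and Sotirov [8] proved that triangle inequalities add nothing, except for the pentagon.

The relaxation introduced in [9] fixes the class of one vertex. For $k=4$ it lowers the bound for the Higman–Sims graph from 1100 to 1098. This computation suggests two questions. Which property of a strongly regular graph makes an improvement possible? Can an improvement be read off from the parameters?

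Let the graph be primitive, with eigenvalues $\kappa>r>s$, and let $k,m\ge3$. Our answers involve the Krein parameter $q$ of the eigenvalue $s$ and the number

$$\Delta=\frac{\kappa r-s^2}{s(s-r)}.$$

- We give a closed-form bound that is below EIG if and only if $k>q+2$. For every prime power $k$ there is a graph with $k=q+2$ and $\mathrm{OPT}=\mathrm{EIG}$ (Theorem 2). For the Higman–Sims instance the bound is 1058.
- If $q=0$, then fixing a vertex improves on EIG (Theorem 4). For each $k\ge3$ there are infinitely many graphs on which it beats the triangle and independent set inequalities together (Corollary 2).
- If $\Delta\ge2k^2$, then fixing a vertex gains nothing (Theorem 5). This becomes false if $2k^2$ is replaced by $k^2/20$ (Theorem 6).

The closed form comes from a convex quadratic inequality that is valid for all partitions and needs no symmetry (Theorem 1).

The closest earlier results exclude $\mathrm{OPT}=\mathrm{EIG}$ in two special cases. If $q=0$, equality forces $k=2$; see Cameron, Goethals and Seidel [6,7] and Bamberg and Lansdown [2, Corollary 1.5]. If $k$ is the Hoffman number $1-\kappa/s$, equality forces $\kappa r\ge s^2$, by Haemers and Tonchev [10]. Theorem 2 contains both statements, covers all $k\ge3$, and quantifies the loss.

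Some of our techniques also have precedents. The proof of Theorem 1 is in the spirit of Welch's bound [12] and of the fourth-moment estimates for eigenspaces in [4]. The tensor used for Theorem 5 is, up to scaling, that of the Norton algebra [6]. A related extension of Gram matrices to higher moments, for two classes, appears in [3].

### 1.1 Outline

Section 2 recalls the relaxations, and Sect. 3 collects facts on strongly regular graphs. The new bound is derived in Sect. 4. In Sect. 5 we study the effect of fixing a vertex, and Sect. 6 gives numerical values.

### 1.2 Notation

We write $e$ for the all-ones vector, $e_i$ for the standard basis vectors, and $J=ee^T$. The entrywise product of matrices is $M\circ N$, the trace inner product is $\langle M,N\rangle$, and $\|M\|$ is the associated norm. The operator Diag forms a diagonal matrix from a vector, and diag extracts a diagonal.

Graphs are $\kappa$-regular with $\kappa>0$ and have adjacency matrix $A$. We always take $k\ge3$, and for $k$-sections we assume that $m=n/k$ is an integer with $m\ge3$. The characteristic vector of a class $U$ is $u$.

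## 2 Known SDP relaxations

The Karisch–Rendl bound is

$$\mathrm{KR}=\max\{\tfrac12\langle A,J-X\rangle:\ \operatorname{diag}X=e,\ Xe=me,\ X\succeq0,\ X\ge0\}.$$

We write $\mathrm{KR}^+$ for the bound obtained by adding the triangle inequalities $X_{hi}+X_{hj}\le1+X_{ij}$ and the independent set inequalities $\sum_{i<j,\ i,j\in W}X_{ij}\ge1$ for $|W|=k+1$. In [9] these two bounds are called $k$-$GP_{R2}$ and $k$-$GP_{R3}$.

For feasible $X$, the matrix $\bar X=X-J/k$ is positive semidefinite with trace $m(k-1)$. The objective equals $\frac12(m(k-1)\kappa-\langle A,\bar X\rangle)$. It is therefore at most EIG, with equality if and only if the columns of $\bar X$ lie in the $s$-eigenspace.

Now fix a vertex $o$, and let $A'$ be $A$ without row and column $o$. After rescaling its matrix inequalities, relaxation (23) of [9] reads

$$\mathrm{FIX}_o=\max\ \sum_{i\sim o}(X_5)_{ii}+\tfrac12\langle A',X_3+X_4+X_7\rangle\tag{1}$$

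over nonnegative matrices $X_1,\dots,X_7$ of order $n-1$, subject to

$$X_1+X_5=I,\qquad X_3=X_4^T,\qquad \sum_\ell\langle J,X_\ell\rangle=(n-1)^2,$$

$$\operatorname{tr}X_1=m-1,\qquad\operatorname{tr}(X_2+X_3+X_4+X_6+X_7)=0,$$

$$\begin{pmatrix}X_1+X_2&X_3\\X_4&X_5+X_6+X_7\end{pmatrix}\succeq0,$$

$$(m-2)X_1\succeq X_2,\qquad(m-1)X_5\succeq X_6,\qquad(k-2)(X_5+X_6)\succeq X_7.$$

One has $\mathrm{OPT}\le\mathrm{FIX}_o\le\mathrm{KR}$ [9]. By Lemma 2 of [9], every feasible point also satisfies, with $p'=\operatorname{diag}X_1$,

$$\sum_\ell X_\ell=J,\quad X_1+X_2+X_4=ep'^T,\quad X_2e=(m-2)p',\quad X_6e=(m-1)(e-p').\tag{2}$$

We shall use a shorter formulation, in which $Y_{ij}$ models the event that $o,i,j$ share a class.

**Lemma 1** *The bound $\mathrm{FIX}_o$ is the maximum of $\frac12\langle A,J-X\rangle$ over symmetric matrices $X,Y$ of order $n$ such that, with $p=Xe_o$ and $S=Y-(pe^T+ep^T)/k+J/k^2$:*

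- *(a) $\operatorname{diag}X=e$, $Xe=me$, $\operatorname{diag}Y=Ye_o=p$ and $Ye=mp$;*
- *(b) $0\le Y_{ij}\le\min\{X_{ij},p_i\}$ and $p_i+p_j+X_{ij}-2Y_{ij}\le1$ for all $i,j$;*
- *(c) $0\preceq kS\preceq(k-1)\bar X$.*

*Proof* Put $C=J-pe^T-ep^T+Y$, so that $(k-1)\bar X-kS=(k-1)(X-Y)-C$. Under (a), eliminating the $(o,o)$ entry of $S$ by a Schur complement gives $Y-pp^T$. Hence (c) is equivalent to

$$Y\succeq pp^T,\qquad(k-1)(X-Y)\succeq C.\tag{3}$$

Given $X$ and $Y$, delete row and column $o$ from

$$\begin{gathered}X_1=\operatorname{Diag}p,\quad X_2=Y-X_1,\quad X_3=X_4^T=pe^T-Y,\\X_5=I-X_1,\quad X_6=X-Y-X_5,\quad X_7=C-X+Y.\end{gathered}\tag{4}$$

The linear constraints of (1) follow from (a) and (b). The block matrix is a principal submatrix of

$$\binom p{e-p}\binom p{e-p}^T+\begin{pmatrix}1&-1\\-1&1\end{pmatrix}\otimes(Y-pp^T).$$

The next two matrix inequalities hold by diagonal dominance, and the last follows from (3). The objectives agree because $X_3+X_4+X_7=J-X$.

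Conversely, take a feasible point of (1). Obtain $Y$ and $X$ by bordering $X_1+X_2$ and $X_1+X_2+X_5+X_6$ with the vector $p=(1,p')$. Then (2) gives (a) and (4), and hence (b) and the second part of (3). Finally, $Y'=X_1+X_2$ is positive semidefinite, so $Y'\succeq(Y'e)(Y'e)^T/(e^TY'e)=p'p'^T$. This is the first part of (3). □

## 3 Strongly regular graphs

We refer to [5] for background. Consider a primitive strongly regular graph with parameters $(n,\kappa,\lambda,\mu)$, and put $a=-s$. Then $r>0$, $a>1$, and

$$\kappa=\mu+ra,\qquad\mu(n-1-\kappa)=\kappa(r+1)(a-1).$$

Multiplying the second identity by its counterpart for the complement gives $\mu\bar\mu=r(r+1)a(a-1)$. Since $\bar\mu\ge1$,

$$\mu\le r(r+1)a(a-1).\tag{5}$$

The eigenvalue $r$ is an integer unless the graph is a conference graph, in which case $\kappa=2\mu$.

The orthogonal projector onto the $s$-eigenspace is

$$E=\frac{rI-A}{r+a}+\frac bnJ,\qquad b=\frac{\kappa-r}{r+a}.$$

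Note that $\Delta=\kappa/a-1-b$. Let $g$ be the rank of $E$, and put $G=(n/g)E$. The entries of $G$ are $1$ on the diagonal, $-\alpha$ on edges and $\beta$ elsewhere, where

$$\alpha=\frac a\kappa,\qquad\beta=\frac{\mu}{\kappa(r+1)}=\frac bg,\qquad\frac gn(\alpha+\beta)=\frac1{r+a}.\tag{6}$$

The *Krein parameters* $q$ and $q'$ are defined by

$$n\,E\circ E=\tfrac gnJ+qE+q'\big(I-E-\tfrac1nJ\big).\tag{7}$$

They are nonnegative because $E\circ E\succeq0$. For $f$ in the range of $E$, Eq. (7) gives

$$\|E\operatorname{Diag}(f)E\|^2=f^T(E\circ E)f=q\|f\|^2/n.\tag{8}$$

**Lemma 2** *One has $q'=g-g\alpha b$ and $q=q'+b-g\alpha=b+g\alpha\Delta$.*

*Proof* Comparing entries gives $G\circ G=(\beta-\alpha)G+\alpha\beta J+cI$ for some $c$. The row sums of $G\circ G$ are $n/g$, so $c=n/g-n\alpha\beta$. Now multiply by $g^2/n$. □

We will use three standard families.

*Example 1* For every prime power $t$ there is a generalized quadrangle of order $(t,t^2)$. Its collinearity graph has $n=(t+1)(t^3+1)$, $\kappa=t(t^2+1)$, $r=t-1$, $a=t^2+1$ and $g=t(t^2-t+1)$. Thus $\alpha=1/t$, $\beta=1/t^2$, $b=t-1+1/t$ and $q=0$.

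*Example 2* Join two distinct vectors of $\mathbb F_t^4$ if a fixed elliptic quadratic form vanishes on their difference. Here $\kappa=g=(t-1)(t^2+1)$, $r=t-1$ and $a=t^2-t+1$, so $q=t-2$.

*Example 3* Join two distinct nonzero vectors of $\mathbb F_2^{2d}$, $d\ge2$, if they are orthogonal under a nondegenerate symplectic form $[\cdot,\cdot]$. With $N=2^d$ we have $n=N^2-1$, $\kappa=N^2/2-2$, $r=N/2-1$ and $a=N/2+1$, so $\Delta=(N-5)/2+1/N$.

## 4 The new bound for max k-section

### 4.1 A quadratic inequality for partitions

In this subsection the projector is arbitrary, and the classes may have different sizes.

**Theorem 1** *Let $E$ be an orthogonal projector of order $n$ and rank $g$ with $Ee=0$. For a partition into $k\ge3$ nonempty classes, put $P=\sum_Uuu^T/|U|$ and $y=\langle P,E\rangle$. Then*

$$n\langle P,E\circ E\rangle\ \ge\ g+\frac{k-1}{k-2}\,\max\{y-1,0\}^2.\tag{9}$$

*Proof* Put $\delta_U=|U|/n$ and $N_U=E\operatorname{Diag}(u)E$. Then $\sum_UN_U=E$ and $\|N_U\|^2=u^T(E\circ E)u$. It follows that

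$$n\langle P,E\circ E\rangle-g=\sum_U\frac{\|N_U-\delta_UE\|^2}{\delta_U}.\tag{10}$$

This settles the case $y\le1$, so assume $y>1$.

Let $L$ be the span of the vectors $Eu$, and let $d=\dim L$. These vectors sum to zero, so $d\le k-1$. The matrix $EPE$ has range $L$, trace $y$ and eigenvalues at most one, so $d\ge2$.

Let $M_U$ be the compression of $N_U$ to $L$, and let $\theta_U\ge0$ be its largest eigenvalue. For $f=Eu\in L$ we have

$$f^TN_Uf=\sum_{i\in U}f_i^2\ge\frac{(u^Tf)^2}{|U|}=\frac{\|f\|^4}{|U|}.$$

Thus $\theta_U\ge u^TEu/|U|$, and so $\theta:=\sum_U\theta_U\ge y$. Applying Cauchy–Schwarz to the other eigenvalues of $M_U$ gives

$$\|M_U\|^2\ge\theta_U^2+\frac{(\operatorname{tr}M_U-\theta_U)^2}{d-1}.$$

Compression does not increase the norm, and $\sum_UM_U$ is the identity on $L$. Hence the right side of (10) is at least $\sum_U\|M_U\|^2/\delta_U-d$. Since $\sum_U\delta_U=1$, a second application of Cauchy–Schwarz bounds this from below by

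$$\theta^2+\frac{(d-\theta)^2}{d-1}-d=\frac d{d-1}(\theta-1)^2\ge\frac{k-1}{k-2}(y-1)^2.\qquad\square$$

For a $k$-section one has $P=X/m$. Each choice of $E$ therefore gives a convex quadratic constraint that may be added to KR, whatever the graph.

### 4.2 The closed form

Return to a primitive strongly regular graph and its projector $E$. Since $Pe=e$ and $\operatorname{tr}P=k$, Eq. (7) and the spectral decomposition of $A$ give

$$n\langle P,E\circ E\rangle=g+qy+q'(k-1-y),\qquad\langle P,A\rangle=\kappa+(k-1)r-(r+a)y.\tag{11}$$

By the second identity, the number of edges cut by a $k$-section is

$$\mathrm{EIG}-\tfrac m2(r+a)(k-1-y).\tag{12}$$

By the first identity and Theorem 1, either $y\le1$ or

$$\psi(y):=(k-1)(y-1)^2-(k-2)\big(qy+q'(k-1-y)\big)\le0.$$

As $\psi(1)\le0$, in both cases $y$ is at most the larger root of $\psi$, which is

$$y_k=1+\frac{k-2}{2(k-1)}\left(q-q'+\sqrt{(q-q')^2+4(k-1)\Big(q'+\frac q{k-2}\Big)}\right).$$

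This proves the inequality in our main theorem.

**Theorem 2** *For a primitive strongly regular graph and $k\ge3$,*

$$\mathrm{OPT}\le\mathrm{KREIN}:=\mathrm{EIG}-\tfrac m2(r-s)(k-1-y_k).$$

*Moreover, $\mathrm{KREIN}<\mathrm{EIG}$ if and only if $k>q+2$. For every prime power $k\ge3$ there is a primitive strongly regular graph with $k=q+2$ and $\mathrm{OPT}=\mathrm{EIG}$.*

*Proof* The second statement follows from $\psi(1)\le0$ and $\psi(k-1)=(k-1)(k-2)(k-2-q)$.

For the third, take Example 2 with $t=k$, and partition it into the cosets of a tangent hyperplane. The zeros of the form in this hyperplane make up a one-dimensional subspace. Every vertex therefore has $k-1$ neighbours in its own class. The partition cuts $\frac n2(\kappa-k+1)=\frac n2(k-1)k^2$ edges, which equals EIG because $\kappa+a=k^3$. □

Passing to the complement gives a lower bound for minimum $k$-section. When $q=0$ there is a second estimate, which is stronger for the large graphs of Example 1 when $k$ is fixed.

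**Theorem 3** *For a primitive strongly regular graph with $q=0$, and $k\ge3$,*

$$\mathrm{OPT}\le\mathrm{EIG}-\frac{m(r-s)(k-2)}{2(b+4)}.$$

*Proof* Take a $k$-section and put $w=k-1-y$. For each class write $\phi=u-e/k=f+h$, where $f=E\phi$ and $h=(A+aI)\phi/(r+a)$. All sums below run over all entries and all classes. We have $\sum h=0$ and $\sum\phi h=\sum h^2=mw$, while (8) gives $\sum f^3=0$.

The entries of $h$ are at least $-(b+1)/k$, because $(A+aI)u\ge0$. The $k$ vectors $h$ sum to zero, so their entries are at most $(k-1)(b+1)/k$. Entrywise we also have $\phi\ge-1/k$ and $\phi^2=(1-2/k)\phi+(k-1)/k^2$. Therefore

$$0=\sum(\phi^3-3\phi^2h+3\phi h^2-h^3)\ge\frac{m(k-1)}k\big(k-2-(b+4)w\big).$$

Thus $w\ge(k-2)/(b+4)$, and (12) completes the proof. □

In Example 1, with $k$ fixed and $t\to\infty$, this gives $\mathrm{EIG}-\mathrm{OPT}\ge\big(\frac{k-2}{2k}-o(1)\big)n^{5/4}$.

### 4.3 Colourings

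A proper colouring has $\langle P,A\rangle=0$. The inequality $y\le y_k$ does not require equal class sizes, so (11) gives the following.

**Corollary 1** *If a primitive strongly regular graph has a proper colouring with $k\ge3$ nonempty classes, then $\kappa+(k-1)r\le(r-s)y_k$.*

For $k=1+\kappa/a$ the condition becomes $q\ge\kappa/a-1$. By Lemma 2,

$$q-(\kappa/a-1)=(g\alpha-1)\Delta,\qquad\text{where } g\alpha=\frac{n-\kappa+r}{r+a}>1.$$

We thus recover the inequality $\kappa r\ge s^2$ of [10].

Unlike Hoffman's bound, the bound from Corollary 1 can exceed the fractional chromatic number. Suppose that the Kneser graph $K(v,2)$ has a colouring with $k=\lfloor cv\rfloor$ classes, where $c>0$ is fixed. Up to errors $O(1/v)$, we have $q=(v-5)/2$, $q'=1$ and $y=(v-3)/2+c$. Hence

$$\frac{\psi(y)}{k-2}=\Big(\frac1{4c}-\frac c2\Big)v+O(1).$$

The parameters alone thus force $(1/\sqrt2-o(1))v$ colours. The fractional chromatic number is $v/2$, and the chromatic number is $v-2$.

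## 5 Comparison between the SDP bounds and the eigenvalue bound

For a primitive strongly regular graph, the matrix

$$X^*=\tfrac1k\big(J+(k-1)G\big)$$

has objective value EIG. It is feasible for $\mathrm{KR}^+$ whenever

$$\alpha\le\frac1{k+1}\quad\text{and}\quad\alpha+2\beta\le1.\tag{13}$$

Indeed, the first condition makes every entry at least $1/\binom{k+1}2$, and the second gives the triangle inequalities.

### 5.1 When fixing a vertex helps

**Theorem 4** *Let $E$ project onto the least eigenspace of a regular graph, let $k\ge3$, and put $R=nE\operatorname{Diag}(Ee_o)E$. If $\mathrm{FIX}_o=\mathrm{EIG}$, then $R$ has an eigenvalue at least $k-2$ and an eigenvalue at most $-1$.*

*Consequently, a primitive strongly regular graph with $gq<(k-2)^2+1$ has $\mathrm{FIX}_o<\mathrm{EIG}$ for every $o$.*

*Proof* Take an optimal solution in Lemma 1 with value EIG. Then $E\bar X=\bar X$, so $(Ep)_o=\bar X_{oo}=(k-1)/k$. By (c), the matrices $S$ and $Z=(k-1)\bar X-kS$ are positive semidefinite, with ranges inside that of $E$. Their diagonals are

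$$\operatorname{diag}S=(1-2/k)p+e/k^2,\qquad\operatorname{diag}Z=(k-2)(e-p).$$

Thus $\operatorname{tr}S=m(k-1)/k$ and $\operatorname{tr}Z=m(k-1)(k-2)$ are positive. Moreover,

$$\langle S,R\rangle=n(E\operatorname{diag}S)_o=(k-2)\operatorname{tr}S,\qquad\langle Z,R\rangle=n(E\operatorname{diag}Z)_o=-\operatorname{tr}Z.$$

This yields the two eigenvalues. In the strongly regular case, (8) gives $\|R\|^2=gq$. □

Combining Theorem 4 with (13), we obtain the following.

**Corollary 2** *Let $k\ge3$, and let $t>k$ be a prime power with $k\mid t+1$. The graph of Example 1 has $\mathrm{FIX}_o<\mathrm{KR}^+=\mathrm{EIG}$ for every $o$.*

By Dirichlet's theorem there are infinitely many such $t$ for each $k$.

### 5.2 When fixing a vertex does not help

To extend $X^*$ to a solution of Lemma 1, we use the symmetric tensor

$$T_{oij}=c\sum_vG_{ov}G_{iv}G_{jv},\qquad c=\frac{g^2}{nq}.$$

Its slice at $o$ is $T_o=c\,G\operatorname{Diag}(Ge_o)G$.

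**Lemma 3** *Suppose that a primitive strongly regular graph has $\Delta\ge18$, and put $\varepsilon=1/\Delta$. Then $0<b\le q$, $\alpha<\varepsilon$ and $\beta<1/4$. Moreover:*

- *(i) $T_{oii}=G_{oi}$ and $T_oe=0$;*
- *(ii) $-\varepsilon G\preceq T_o\preceq G$;*
- *(iii) $-\frac32\varepsilon\le T_{oij}\le\frac bqG_{oi}+2\varepsilon+\frac12\sqrt\varepsilon$ for distinct $o,i,j$.*

*Proof* Lemma 2 gives

$$0<b/q\le1,\qquad g\alpha/q\le\varepsilon.\tag{14}$$

Since $\Delta=1/\alpha-1-b$, we have $\alpha<\varepsilon$. By (5), $\kappa\le r(r+1)a^2$. Hence $\Delta<\kappa r/a^2\le r^2(r+1)$, and so $r>2$. Either $r\ge3$ or $\kappa=2\mu$, and in both cases (6) gives $\beta<1/4$.

Statement (i) follows from $Ge=0$ and $c(G\circ G)G=G$, the latter being a consequence of (7).

The lower bound in (ii) follows from $\operatorname{Diag}(Ge_o)\succeq-\alpha I$, $G^2=(n/g)G$ and (14). For the upper bound, (i) and symmetry give $(G-T_o)e_o=0$. It thus suffices to consider vectors $x$ with $(Gx)_o=0$. For these,

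$$x^TT_ox=c\sum_{v\ne o}G_{ov}(Gx)_v^2\le c\beta\|Gx\|^2=\tfrac bq\,x^TGx\le x^TGx.$$

We turn to (iii). A negative product $G_{ov}G_{iv}G_{jv}$ has a factor $-\alpha$, so it is at least $-\frac\alpha2(G_{ov}^2+G_{iv}^2+G_{jv}^2)$. Summing over $v$ gives $T_{oij}\ge-\frac32g\alpha/q\ge-\frac32\varepsilon$.

For the upper bound, substitute $Ge_j=\beta e+(1-\beta)e_j-(\alpha+\beta)Ae_j$ to get

$$T_{oij}=\tfrac bqG_{oi}+c(1-\beta)G_{oj}G_{ij}-c(\alpha+\beta)\sum_{v\sim j}G_{ov}G_{iv}.$$

The positive entries in a row of $G$ sum to $\kappa\alpha=a$, so the last sum is at least $-2\alpha a$. By (6) and (14), the last term contributes at most

$$2c(\alpha+\beta)\alpha a=\frac{2a}{r+a}\cdot\frac{g\alpha}q\le2\varepsilon.$$

The middle term is at most $\max\{c\alpha^2,c\beta^2\}$. Here $c\alpha^2=(g\alpha/q)(g\alpha/n)\le\varepsilon\le\frac12\sqrt\varepsilon$. Finally, (14) gives $(b/q)^2\le b/q\le\varepsilon\beta/\alpha$, while (5) and (6) give $\beta/\alpha\le r(a-1)$. Hence

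$$(c\beta^2)^2=\Big(\frac bq\Big)^2\Big(\frac{g\beta}n\Big)^2\le\frac{\varepsilon\,r(a-1)}{(r+a)^2}\le\frac\varepsilon4.\qquad\square$$

**Theorem 5** *Let $k\ge3$. If a primitive strongly regular graph has $\Delta\ge2k^2$, then*

$$\mathrm{FIX}_o=\mathrm{KR}^+=\mathrm{KR}=\mathrm{EIG}\quad\text{for every vertex }o.$$

*Proof* Lemma 3 applies with $\varepsilon\le1/(2k^2)$ and implies (13). It remains to extend $X=X^*$ to a solution of Lemma 1. Put $\sigma=G_{oi}+G_{oj}+G_{ij}$ and define

$$Y_{ij}=\frac{1+(k-1)\sigma+(k-1)(k-2)T_{oij}}{k^2}.$$

Condition (a) follows from Lemma 3(i). Condition (c) follows from Lemma 3(ii), since $(k-2)\varepsilon\le1$ and

$$S=\frac{k-1}{k^2}\big(G+(k-2)T_o\big),\qquad(k-1)\bar X-kS=\frac{(k-1)(k-2)}k(G-T_o).$$

If $o,i,j$ are not distinct, (b) reduces to $0\le p\le e$, which holds. If they are distinct, the lower bound in Lemma 3(iii) gives

$$k^2Y_{ij}\ge1-\tfrac32k(k-1)\varepsilon>0$$

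and

$$\frac{k^2(1-p_i-p_j-X_{ij}+2Y_{ij})}{(k-1)(k-2)}=1-\sigma+2T_{oij}\ge\tfrac14-3\varepsilon>0.$$

The formula for $Y_{ij}$ is symmetric in $o,i,j$, and the estimates hold for every ordered triple. So we need only check $Y_{ij}\le p_i=X_{oi}$. The upper bound in Lemma 3(iii) gives

$$\begin{aligned}\frac{k^2(p_i-Y_{ij})}{k-1}&=1+(k-1)G_{oi}-G_{oj}-G_{ij}-(k-2)T_{oij}\\&\ge\tfrac12+\big(k-1-(k-2)\tfrac bq\big)G_{oi}-(k-2)\big(2\varepsilon+\tfrac12\sqrt\varepsilon\big)\\&\ge\tfrac12-(3k-5)\varepsilon-\tfrac12(k-2)\sqrt\varepsilon.\end{aligned}$$

The amount subtracted in the last line is at most

$$\frac1{\sqrt8}+\frac{3-\sqrt2}{2k}-\frac5{2k^2}\le\frac1{\sqrt8}+\frac{(3-\sqrt2)^2}{40}<\frac12.\qquad\square$$

The same matrix $X^*$ works for every $o$. Under the hypothesis of Theorem 5, nothing is gained even if the constraints for all vertices are imposed at once.

The hypothesis has the right order in $k$. To show this we adapt a counting argument used for $m$-ovoids of polar spaces [1].

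**Theorem 6** *In Example 3, if $(k-1)(k-2)\ge N$, then $\mathrm{FIX}_o<\mathrm{EIG}$ for every $o$.*

*Proof* Let $f$ lie in the $s$-eigenspace, and set $f(0)=0$. The matrix $((-1)^{[x,z]})$ on the nonzero vectors is $2A+2I-J$, so $\sum_z(-1)^{[x,z]}f(z)=-Nf(x)$ for all $x$. Put $\chi(x)=(-1)^{[o,x]}$. Parseval's identity gives

$$\sum_xf(x)f(x+o)=\sum_x\chi(x)f(x)^2.$$

Suppose that a solution of Lemma 1 has value EIG. Then $S$ is a sum of matrices $ff^T$ of this kind, and $p-e/k$ lies in the $s$-eigenspace. Using $S_{xx}=(1-2/k)(p_x-1/k)+(k-1)/k^2$, we obtain

$$\sum_{x\ne0,o}S_{x,x+o}=\sum_{x\ne0}\chi(x)S_{xx}=-\frac{k-1}{k^2}\big(N(k-2)+1\big).$$

Passing from $S$ to $Y$ adds $2(m-1)/k-(n-1)/k^2$ to this sum. Hence

$$k^2\sum_{x\ne0,o}Y_{x,x+o}=N^2-N(k-1)(k-2)-3k+1<0,$$

which contradicts $Y\ge0$. □

If $4\mid d$, then $k=3(\sqrt N+1)$ divides $n$ and satisfies the hypothesis of Theorem 6. Along this sequence $\Delta/k^2\to1/18$, so $2k^2$ cannot be replaced by $k^2/20$ in Theorem 5.

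## 6 Numerical values of the bounds

Table 1 evaluates Theorem 2 on some well-known graphs. Each value of KREIN requires only one square root, and is rounded down.

**Table 1** Upper bounds for max $k$-section

| $(n,\kappa,\lambda,\mu)$ | $q$ | $q'$ | $k$ | KR | KREIN |
|---|---|---|---|---|---|
| (27, 10, 1, 5) | 0 | 3/2 | 3 | 135 | 123 |
| (100, 22, 0, 6) | 0 | 6 | 4 | 1100 | 1058 |
| (105, 32, 4, 12) | 5/8 | 35/8 | 3 | 1470 | 1449 |
| (112, 30, 2, 10) | 0 | 14/3 | 4 | 1680 | 1576 |
| (162, 56, 10, 24) | 0 | 3 | 3 | 3888 | 3735 |
| (275, 112, 30, 56) | 0 | 11/6 | 5 | 15400 | 14126 |

The second row is the Higman–Sims graph, where $y_4=2\sqrt3-1$ and $\mathrm{KREIN}=625+250\sqrt3$. Table 5 of [9] reports 1098 for the vertex-fixing bound and 1100 for $\mathrm{KR}^+$.

In this instance $\mathrm{EIG}=1125$ exceeds the number of edges, so Theorem 4 does not by itself give $\mathrm{FIX}_o<1100$. That inequality follows from Lemma 1. A solution of value 1100 would have $Y$ vanish on all edges. Its restriction to the 77 non-neighbours of $o$ would be positive semidefinite, with trace 24 and entry sum $24^2$. But these vertices induce a strongly regular graph with parameters $(77,16,0,4)$, whose Lovász number is 21.

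## 7 Conclusion

For a primitive strongly regular graph, a $k$-section with $k\ge3$ can attain the eigenvalue bound only if $k\le q+2$. Beyond this threshold a closed formula gives a smaller bound, which can be considerably stronger than the vertex-fixing SDP.

That SDP improves on the eigenvalue bound if $gq<(k-2)^2+1$, and does not if $\Delta\ge2k^2$. We have not characterized its behaviour between these two conditions.
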